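# RECONSTRUCTION OF SPARSE POLYNOMIALS BY QUASI-ORTHOGONAL MATCHING PURSUIT UNDER A FOURTH MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Feng, Huang, Lai and Shen states that Quasi-Orthogonal Matching Pursuit (QOMP) reconstructs an $s$-sparse expansion in a uniformly bounded orthonormal system in $s$ iterations, if the number of random samples grows faster than $s^2$. We remove the boundedness assumption and reduce the number of samples, keeping the algorithm and the $s$ iterations. Let $\Theta$ be the largest fourth moment of a normalized $3s$-sparse combination of the $n\ge 3s$ basis functions. For each fixed $s$-sparse function, $C\Theta s(\log(en/s)+1/\eta)$ samples give exact reconstruction with probability at least $1-\eta$. The reconstruction is stable under noise and extends to every fixed square integrable function. For fixed $\eta\le1/4$ and $n\ge1024s$, this order is optimal among all stable methods, in the worst case over systems with a given bound on $\Theta$. The theorem applies even to matrices whose coherence tends to one. For tensor product polynomials of fixed total degree $L$, under a measure with $4L$ finite moments, it gives the order $s\log(en/s)$ in every dimension. For uniformly bounded systems, the same argument reconstructs all $s$-sparse functions at once from a nearly linear number of samples.

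*Mathematics subject classification:* 41A10, 41A46, 65D15.

*Key words:* Reconstruction of sparse polynomial, Compressive sensing, Quasi-orthogonal matching pursuit, Unbounded orthonormal system, Sample complexity.

## 1. Introduction

Let $\nu$ be a probability measure on a set $\Omega$, and let $\phi_1,\dots,\phi_n$ be orthonormal in $L^2(\nu)$ over $\mathbb K=\mathbb R$ or $\mathbb C$. The function

$$g(x)=\sum_{j=1}^n c_j\phi_j(x) \tag{1.1}$$

is called $s$-sparse if the number $\|\mathbf c\|_0$ of its nonzero coefficients is at most $s$. We wish to reconstruct $g$ from the values $g(x_i)+v_i$, where $x_1,\dots,x_m$ are drawn independently from $\nu$ and $v_1,\dots,v_m$ are noise. Put

$$\Phi_{ij}=\frac{\phi_j(x_i)}{\sqrt m},\qquad b_i=\frac{g(x_i)+v_i}{\sqrt m}. \tag{1.2}$$

The task is then to find a sparse approximate solution of $\Phi\mathbf c=\mathbf b$.

The QOMP method of Lai and Shen [2] is a variant of orthogonal matching pursuit (OMP). In each iteration it adds the pair of columns that best approximates the residual. We write $\Phi_j$ for the $j$th column of $\Phi$ and assume $n\ge3s$ throughout.

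**Algorithm 1.1.** QOMP with $s$ iterations

**Input:** $\Phi\in\mathbb K^{m\times n}$, $\mathbf b\in\mathbb K^m$, sparsity $s$.

**Initialization:** $S_0=\emptyset$, $\mathbf c^{(0)}=\mathbf 0$, $\mathbf r_0=\mathbf b$.

**For** $k=1,\dots,s$:

1. Choose distinct $i,j\notin S_{k-1}$ minimizing $\min_{u,w\in\mathbb K}\|\mathbf r_{k-1}-u\Phi_i-w\Phi_j\|_2$, breaking ties arbitrarily.
2. Set $S_k=S_{k-1}\cup\{i,j\}$.
3. Let $\mathbf c^{(k)}$ equal $\Phi_{S_k}^\dagger\mathbf b$ on $S_k$ and zero elsewhere, and set $\mathbf r_k=\mathbf b-\Phi\mathbf c^{(k)}$.

**Output:** $\tilde{\mathbf c}=\mathbf c^{(s)}$ and $\tilde g=\sum_j\tilde c_j\phi_j$.

Feng, Huang, Lai and Shen [1, Theorems 3.1 and 4.1] studied this algorithm for uniformly bounded systems by means of mutual coherence. Their condition for reconstruction in $s$ iterations is $2\le s\le q^2/(4q+4)$, where $q=o(m^{1-\gamma})$ for some $\gamma\in(1/2,1)$. Thus $m$ must grow faster than $s^2$. Huang, Feng and Zheng [7] later studied OMP for the same class of systems.

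Nearly linear sample sizes for greedy methods have mainly come from two sources. The first is independence of the columns, as in Tropp and Gilbert [3], which fails for general polynomial systems. The second is the restricted isometry property (RIP). Under the RIP with a small absolute constant, Zhang [4] proved that OMP succeeds after selecting $30s$ columns, and Wang and Shim [5] reduced this to $\lceil2.8s\rceil$. Xu [6] proved that $s$ iterations suffice if eight columns are selected in each. These counts exceed the $2s$ columns available to QOMP. Moreover, the upper half of the RIP can fail badly for unbounded systems.

The lower half of the RIP needs only weak moment assumptions, as shown by Oliveira [10] and by Lecué and Mendelson [9]. Oliveira used it to analyze the Lasso with normalized columns. Lecué and Mendelson used it to analyze basis pursuit, and showed that with only four moments basis pursuit can need a number of samples polynomial in $n$. For greedy methods, restricted lower bounds are known to give geometric decay of the residual [11], so that the resulting iteration count depends on the required accuracy.

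In this paper we show that QOMP needs only the lower half of the RIP, together with upper bounds for at most $5s$ vectors determined by $g$. Let $\Theta$ be the fourth moment constant in Definition 2.1, and let $\sigma_s(g)$ be the error of best $s$-term approximation in $L^2(\nu)$. Our main result, Theorem 4.1, states that if $g\in L^2(\nu)$ is fixed and

$$m\ge C\,\Theta\,s\left(\log\frac{en}{s}+\frac1\eta\right), \tag{1.3}$$

then with probability at least $1-\eta$,

$$\|g-\tilde g\|_{L^2(\nu)}\le\frac{14}{\sqrt\eta}\,\sigma_s(g)+7\Big(\frac1m\sum_{i=1}^m|v_i|^2\Big)^{1/2}. \tag{1.4}$$

Neither boundedness nor independence of the functions $\phi_j$ is assumed.

The proof starts from the usual comparison of the residual with that of a sparse competitor, as in [4, 5, 6]. Using an upper bound for a fixed vector to obtain an error estimate in probability is an idea of Cohen, Dahmen and DeVore [12]. We add two ingredients: competitors that overshoot the true coefficients, and a counting argument that charges at most one iteration to each coefficient.

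The rest of the paper is organized as follows. Section 2 collects definitions and known tools. Section 3 proves a deterministic theorem for QOMP. Section 4 applies it to general, tensor product and bounded orthonormal systems. Section 5 proves the matching lower bound and gives an example to which coherence and RIP arguments do not apply.

## 2. Preliminaries

Logarithms are natural. The letters $C,C_1,C_2$ denote absolute constants, which we do not optimize.

### 2.1. The fourth moment constant

**Definition 2.1.** *The fourth moment constant of the system at sparsity $s$ is*

$$\Theta=\sup\Big\{\int_\Omega\Big|\sum_{j=1}^nz_j\phi_j\Big|^4d\nu:\ \|\mathbf z\|_2=1,\ \|\mathbf z\|_0\le3s\Big\}.$$

We always have $1\le\Theta\le9s^2\max_j\|\phi_j\|_{L^4}^4$. If $\|\phi_j\|_\infty\le K$ for all $j$, then the sums in the definition are bounded by $K\sqrt{3s}$, and hence

$$\Theta\le3K^2s. \tag{2.1}$$

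The trigonometric, normalized Chebyshev and preconditioned Legendre systems of [1] satisfy this with $K=1,\sqrt2,\sqrt3$, respectively.

### 2.2. Tensor products of orthonormal polynomials

Let $\nu_0$ be a probability measure on $\mathbb R$ with more than $L$ support points and finite moments up to order $4L$. Let $P_0=1,P_1,\dots,P_L$ be its orthonormal polynomials, and choose $M\ge1$ with $\|P_k\|_{L^4}\le M^k$ for $1\le k\le L$. For $\nu=\nu_0^{\otimes d}$, consider the orthonormal system

$$\phi_{\mathbf j}(x)=\prod_{i=1}^dP_{j_i}(x^{(i)}),\qquad|\mathbf j|=j_1+\dots+j_d\le L. \tag{2.2}$$

The next lemma is a standard hypercontractive estimate. We include the proof, which follows that of Bonami's lemma [14, Chapter 9].

**Lemma 2.1.** *The system (2.2) satisfies $\Theta\le(8M^2)^{2L}$ for all $d$ and $s$.*

*Proof.* We show by induction on $d$ that $f=\sum z_{\mathbf j}\phi_{\mathbf j}$ satisfies

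$$\|f\|_{L^4}^2\le\sum_{\mathbf j}(8M^2)^{|\mathbf j|}|z_{\mathbf j}|^2 .$$

The case $d=0$ is trivial. Write $f=f_0+Y$, where $Y=\sum_{k\ge1}P_k(x^{(d)})f_k$ and the $f_k$ do not depend on $x^{(d)}$. Put $u=\|f_0\|_{L^4}$ and $w=\|Y\|_{L^4}$. In the expansion of $|f_0+Y|^4$, the term linear in $Y$ has integral zero. Hölder's inequality therefore gives

$$\|f\|_{L^4}^4\le u^4+6u^2w^2+4uw^3+w^4\le(u^2+4w^2)^2 .$$

Also $w\le\sum_{k\ge1}M^k\|f_k\|_{L^4}$, so $w^2\le\sum_{k\ge1}2^kM^{2k}\|f_k\|_{L^4}^2$ by the Cauchy–Schwarz inequality. Since $4\cdot2^k\le8^k$ for $k\ge1$, we obtain

$$\|f\|_{L^4}^2\le\sum_{k\ge0}(8M^2)^k\|f_k\|_{L^4}^2 .$$

Applying the induction hypothesis to each $f_k$ completes the proof. □

### 2.3. Two results on random matrices

The restricted isometry constant $\delta_k$ of $\Phi$ is the least $\delta\ge0$ such that

$$(1-\delta)\|\mathbf z\|_2^2\le\|\Phi\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2$$

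for all $k$-sparse $\mathbf z$. We use the following two known results.

**Lemma 2.2** (Oliveira [10, Theorem 3.1]). *Let $W_1,\dots,W_m$ be independent, identically distributed, positive semidefinite real $d\times d$ matrices with mean $I$. Suppose that $h>1$ and $\mathbb E(\mathbf u^\top W_1\mathbf u)^2\le h^2\|\mathbf u\|_2^4$ for all $\mathbf u$. Then for $\xi\in(0,1)$, with probability at least $1-\xi$,*

$$\lambda_{\min}\Big(\frac1m\sum_{i=1}^mW_i\Big)\ge1-C_1h\sqrt{\frac{d+2\log(2/\xi)}m}.$$

**Lemma 2.3** (Brugiapaglia, Dirksen, Jung and Rauhut [8, Theorem 2.3]). *Suppose that $\|\phi_j\|_\infty\le K$ for all $j$, that $\delta,\eta\in(0,1)$, and that*

$$m\ge C_2K^2\delta^{-2}k\left(\log^2(2K^2k/\delta^2)\log(en)+\log(2/\eta)\right).$$

*Then the matrix in (1.2) satisfies $\delta_k\le\delta$ with probability at least $1-\eta$.*

## 3. Reconstruction of Sparse Vectors via QOMP Method

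This section is deterministic. We fix

$$\delta=\frac1{5000},\qquad\lambda=1-2^{-10}.$$

Let $\mathbf b=\Phi\mathbf c+\mathbf e$, where $\mathbf e$ is arbitrary and $\mathbf c\neq\mathbf 0$ has support $\Delta$ of size $s'\le s$. We number the columns so that $\Delta=\{1,\dots,s'\}$ and the numbers $a_i=|c_i|$ satisfy $a_1\ge\dots\ge a_{s'}>0$.

### 3.1. Competitors and test vectors

For $t\ge0$, define vectors $\mathbf z(t)$ and $\mathbf y(t)$ supported in $\Delta$ by

$$z_i(t)=\begin{cases}0,&a_i\le t,\\ \max\{a_i,2t\}\,c_i/a_i,&a_i>t,\end{cases}\qquad\mathbf y(t)=\mathbf c-\mathbf z(t). \tag{3.1}$$

Every nonzero entry of $\mathbf z(t)$ has modulus at least $2t$, and

$$|y_i(t)|=\min\{a_i,(2t-a_i)_+\}.$$

Let $\tau_1<\dots<\tau_N$ be the distinct numbers among the $a_i$ and the $a_i/2$, so that $N\le2s$. The *test family* $\mathcal Y(\mathbf c)$ consists of:

- the vectors $\mathbf y(\tau_l)$ and the left limits $\mathbf y(\tau_{l+1}-)$, for $1\le l<N$;
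- the vector $\mathbf c$;
- the coordinate vectors with indices in $\Delta$.

It has at most $5s$ members, all supported in $\Delta$, and it does not depend on $\Phi$. We also set $\mathcal Y(\mathbf 0)=\emptyset$. Our assumptions on $\Phi$ are

$$\|\Phi\mathbf z\|_2^2\ge(1-\delta)\|\mathbf z\|_2^2\qquad\text{whenever }\|\mathbf z\|_0\le3s, \tag{3.2}$$

$$\|\Phi\mathbf y\|_2^2\le(1+\delta)\|\mathbf y\|_2^2\qquad\text{for all }\mathbf y\in\mathcal Y(\mathbf c). \tag{3.3}$$

No upper bound is imposed on the columns outside $\Delta$.

Multiplying $\Phi$, $\mathbf b$ and $\mathbf e$ by a common positive number changes neither $S_k$ nor $\mathbf c^{(k)}$. In the lemmas of this section we work with $A=\Phi/\sqrt{1-\delta}$, and $\mathbf b$, $\mathbf e$, $\mathbf r_k$ denote the vectors rescaled in the same way. Then (3.2) becomes

$$\|A\mathbf z\|_2\ge\|\mathbf z\|_2\qquad\text{whenever }\|\mathbf z\|_0\le3s. \tag{3.4}$$

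**Lemma 3.1.** *Assume (3.2) and (3.3). Then $\|A\mathbf y\|_2^2\le\lambda^{-1}\|\mathbf y\|_2^2$ if $\mathbf y=\mathbf y(t)$ for some $t\ge0$, or if $\mathbf y$ is $2$-sparse and supported in $\Delta$.*

*Proof.* By (3.4), the form $Q(\mathbf y)=\|A\mathbf y\|_2^2-\|\mathbf y\|_2^2$ is positive semidefinite on vectors supported in $\Delta$. Hence $\sqrt Q$ is a seminorm there. By (3.3), $Q(\mathbf y)\le\rho\|\mathbf y\|_2^2$ on $\mathcal Y(\mathbf c)$, where $\rho=2\delta/(1-\delta)$.

Suppose that $\mathbf y=\mathbf y'+\mathbf y''$, where $\mathbf y'$ and $\mathbf y''$ are scalar multiples of members of $\mathcal Y(\mathbf c)$ and $\operatorname{Re}\langle\mathbf y',\mathbf y''\rangle\ge0$. Then

$$Q(\mathbf y)\le\rho(\|\mathbf y'\|_2+\|\mathbf y''\|_2)^2\le2\rho(\|\mathbf y'\|_2^2+\|\mathbf y''\|_2^2)\le2\rho\|\mathbf y\|_2^2 .$$

Since $1+2\rho=1+4/4999<\lambda^{-1}$, the assertion holds for such a $\mathbf y$.

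Every $2$-sparse vector supported in $\Delta$ has this form. So does $\mathbf y(t)$ for $t<\tau_1$, where it is zero, and for $t\ge\tau_N$, where it equals $\mathbf c$. On $[\tau_l,\tau_{l+1})$ the map $t\mapsto\mathbf y(t)$ is affine, so $\mathbf y(t)$ is a convex combination of $\mathbf y(\tau_l)$ and $\mathbf y(\tau_{l+1}-)$. On this interval, each entry $y_i(t)$ either always equals $c_i$ or is always a nonpositive multiple of $c_i$. The two endpoint vectors therefore have nonnegative inner product. □

### 3.2. The effect of one iteration

Define

$$\Psi(t)=\frac{21}{20}\sum_{i=1}^{s'}\min\{a_i,(2t-a_i)_+\}^2,\qquad E_k=\|\mathbf r_k\|_2^2-25\|\mathbf e\|_2^2 . \tag{3.5}$$

The function $\Psi$ is continuous and nondecreasing. Its $i$th term varies only on $[a_i/2,a_i]$.

**Lemma 3.2.** *Assume (3.2) and (3.3). Then $E_0\le\Psi(a_1)$, and for each $0\le k<s$ there are numbers $p\ge q\ge0$ such that*

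$$E_k\le\Psi(p), \tag{3.6}$$

$$E_k\le\Psi(q)+p^2, \tag{3.7}$$

$$E_{k+1}\le E_k-\lambda(p^2+q^2). \tag{3.8}$$

*Proof.* We have $\mathbf b-A\mathbf z(t)=A\mathbf y(t)+\mathbf e$. Lemma 3.1 and the inequality $25/(24\lambda)<21/20$ give

$$\|\mathbf b-A\mathbf z(t)\|_2^2\le\frac{25}{24}\|A\mathbf y(t)\|_2^2+25\|\mathbf e\|_2^2\le\Psi(t)+25\|\mathbf e\|_2^2 . \tag{3.9}$$

Since $\mathbf z(a_1)=\mathbf 0$, this proves $E_0\le\Psi(a_1)$.

Put $U=\Delta\setminus S_k$ and $\gamma_i=A_i^*\mathbf r_k$. Let $p\ge q$ be the two largest of the numbers $|\gamma_i|$, $i\in U$, with missing values taken to be zero.

The vector $\mathbf h=\mathbf z(t)-\mathbf c^{(k)}$ is supported in $S_k\cup U$, so it is $3s$-sparse. It agrees with $\mathbf z(t)$ on $U$. Since $\gamma_i=0$ for $i\in S_k$, (3.4) gives

$$\|\mathbf b-A\mathbf z(t)\|_2^2=\|\mathbf r_k-A\mathbf h\|_2^2\ge\|\mathbf r_k\|_2^2-2\sum_{i\in U}|\gamma_i||z_i(t)|+\sum_{i\in U}|z_i(t)|^2 .$$

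Together with (3.9), this yields

$$E_k\le\Psi(t)+\sum_{i\in U}|z_i(t)|\big(2|\gamma_i|-|z_i(t)|\big).$$

A term of the sum with $|\gamma_i|\le t$ is nonpositive, because $|z_i(t)|$ is either zero or at least $2t$. Every term is at most $|\gamma_i|^2$. Taking $t=p$ gives (3.6). For $t=q$ at most one term is positive, which gives (3.7).

Finally, let $\mathbf w$ have the entries $\gamma_i$ at the at most two indices defining $p$ and $q$, and zeros elsewhere. By Lemma 3.1,

$$\|\mathbf r_k-\lambda A\mathbf w\|_2^2=\|\mathbf r_k\|_2^2-2\lambda\|\mathbf w\|_2^2+\lambda^2\|A\mathbf w\|_2^2\le\|\mathbf r_k\|_2^2-\lambda(p^2+q^2).$$

The support of $\mathbf w$ is contained in an admissible pair, so the pair chosen by QOMP does at least as well. The least squares step on $S_{k+1}$ can only decrease the residual further. This proves (3.8). □

### 3.3. Counting the iterations

**Lemma 3.3.** *The inequalities of Lemma 3.2 imply $E_{s'}\le a_{s'}^2/32$.*

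*Proof.* Put $F(t)=\Psi(t)+t^2/8$. This function is continuous, piecewise smooth and strictly increasing. For $0<t'\le t$ define

$$V(t',t)=\int_{t'}^t\frac{F'(u)}{u^2}\,du,\qquad\text{so that}\qquad V(t',t)\ge\frac{F(t)-F(t')}{t^2}. \tag{3.10}$$

The quadratic part of $F$ contributes $\frac14\log(t/t')$ to $V(t',t)$. If $[a_i/2,a_i]\subset[t',t]$, then the $i$th term of $\Psi$ contributes

$$D_0=\frac{21}{20}\int_{a_i/2}^{a_i}\frac{4(2u-a_i)}{u^2}\,du=\frac{21}{20}(8\log2-4).$$

The argument rests on the numerical inequality

$$D:=D_0+\tfrac14\log4<1.97<2\lambda. \tag{3.11}$$

Divide $\{1,\dots,s'\}$ into consecutive blocks by cutting after every index $l<s'$ with $a_{l+1}\le a_l/4$. We prove, by induction over the blocks, that the last index $l$ of each block satisfies

$$E_l\le F(a_l/2). \tag{3.12}$$

For $l=s'$ this is the assertion, since $\Psi(a_{s'}/2)=0$.

Consider a block $\{j+1,\dots,l\}$, and assume that either $j=0$ or (3.12) holds at $j$. Put $\alpha=a_l/2$ and $\beta=a_{j+1}$. Only the terms of $\Psi$ belonging to this block vary on $[\alpha,\beta]$. Consecutive $a_i$ in the block have ratio less than $4$, so $\beta/\alpha\le4^{l-j}$. Hence

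$$V(\alpha,\beta)\le(l-j)D. \tag{3.13}$$

Suppose that $E_l>F(\alpha)$. The sequence $E_k$ is nonincreasing, so for $j\le k\le l$ we can define a nonincreasing sequence $t_k\in(\alpha,\beta]$ by

$$F(t_k)=\min\{E_k,F(\beta)\}.$$

We claim that

$$V(t_{k+1},t_k)\ge D\qquad(j\le k<l). \tag{3.14}$$

Summing (3.14) gives $(l-j)D\le V(t_l,t_j)<V(\alpha,\beta)$, which contradicts (3.13). It therefore remains to prove (3.14).

First suppose that $k=j$ and $E_j>F(\beta)$. Then $j>0$, because $E_0\le\Psi(a_1)$. The function $\Psi$ is constant on $[\beta,a_j/2]$, so (3.6) forces $p>a_j/2\ge2\beta$. The induction hypothesis gives $E_j\le F(a_j/2)\le\Psi(\beta)+p^2/8$. By (3.8),

$$E_{j+1}\le\Psi(\beta)-\left(\lambda-\tfrac18\right)p^2\le F(\beta)-3\beta^2 .$$

Now (3.10) gives $V(t_{j+1},t_j)\ge3>D$.

In every other step of the block we have $E_k\le F(\beta)$. Write $t=t_k$ and $t'=t_{k+1}$, so that $E_k=F(t)$ and $E_{k+1}=F(t')$. By (3.6), $\Psi(t)<F(t)\le\Psi(p)$, and hence $p>t$. There are three cases.

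*Case 1: $p^2+q^2\ge2t^2$.* By (3.8) and (3.10), $V(t',t)\ge2\lambda>D$.

*Case 2: $p^2+q^2<2t^2$ and $t'>t/8$.* Here $q<t$, and

$$(1-\lambda)p^2<\frac{t^2}{512}<\frac{t'^2}8 .$$

By (3.7) and (3.8),

$$\Psi(t')+\frac{t'^2}8=E_{k+1}\le\Psi(q)+(1-\lambda)p^2-\lambda q^2 .$$

It follows that $\Psi(q)-\Psi(t')>\lambda q^2$. In particular $t'<q<t$, and $X:=F(q)-F(t')\ge\lambda q^2$. Applying (3.10) on $[t',q]$ and on $[q,t]$, we obtain

$$\begin{aligned}V(t',t)&\ge\frac{F(t)-F(t')}{t^2}+X\left(\frac1{q^2}-\frac1{t^2}\right)\\&\ge\lambda\,\frac{p^2+q^2}{t^2}+\lambda\left(1-\frac{q^2}{t^2}\right)=\lambda\left(1+\frac{p^2}{t^2}\right)>2\lambda>D .\end{aligned}$$

*Case 3: $t'\le t/8$.* Let $i$ be the largest index in the block with $a_i\ge2t'$. It exists because $a_{j+1}\ge t$, and $i<l$ because $a_l=2\alpha<2t'$. Then $a_i<4a_{i+1}<8t'\le t$. Thus $[a_i/2,a_i]\subset[t',t]$, and

$$V(t',t)\ge D_0+\tfrac14\log8>D .$$

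This proves (3.14) and the lemma. □

**Remark 3.1.** The overshoot in (3.1) is what makes (3.11) possible. If $\mathbf z(t)$ were the plain truncation of $\mathbf c$ at level $t$, the term $(2t-a_i)^2$ would be replaced by $2ta_i-a_i^2$. The integral $8\log2-4\approx1.545$ would then become exactly $2$, leaving no room for the error terms.

### 3.4. The error estimate of QOMP method

We now return to the original scaling.

**Theorem 3.1.** *Let $\mathbf c$ be $s$-sparse, and let $\Phi$ satisfy (3.2) and (3.3) with $\delta=1/5000$. Then for every $\mathbf e\in\mathbb K^m$, the output of Algorithm 1.1 for $\mathbf b=\Phi\mathbf c+\mathbf e$ satisfies*

$$\|\mathbf c-\tilde{\mathbf c}\|_2\le7\|\mathbf e\|_2 .$$

*In particular, $\tilde{\mathbf c}=\mathbf c$ if $\mathbf e=\mathbf 0$.*

*Proof.* Rescale as in Section 3.1. For $k\le s$, (3.4) gives

$$\|\mathbf c-\mathbf c^{(k)}\|_2\le\|A(\mathbf c-\mathbf c^{(k)})\|_2\le\|\mathbf r_k\|_2+\|\mathbf e\|_2 . \tag{3.15}$$

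If $\Delta\subset S_{s'}$, which includes the case $\mathbf c=\mathbf 0$ with $s'=0$, then $\|\mathbf r_{s'}\|_2\le\|\mathbf e\|_2$. Otherwise (3.15) gives $a_{s'}\le\|\mathbf r_{s'}\|_2+\|\mathbf e\|_2$, and Lemma 3.3 yields

$$\|\mathbf r_{s'}\|_2^2\le25\|\mathbf e\|_2^2+\frac{\|\mathbf r_{s'}\|_2^2+\|\mathbf e\|_2^2}{16},$$

that is, $15\|\mathbf r_{s'}\|_2^2\le401\|\mathbf e\|_2^2$. In both cases $\|\mathbf r_s\|_2\le\|\mathbf r_{s'}\|_2\le5.2\|\mathbf e\|_2$.

By (3.15), $\|\mathbf c-\tilde{\mathbf c}\|_2\le6.2\|\mathbf e\|_2$. Undoing the rescaling replaces $6.2$ by $6.2/\sqrt{1-\delta}<7$. □

**Remark 3.2.** The algorithm in [1] also stops once the residual norm is at most a tolerance $\tau$. If this happens at an iteration $k\le s$, then (3.2) gives $\|\mathbf c-\mathbf c^{(k)}\|_2\le(\tau+\|\mathbf e\|_2)/\sqrt{1-\delta}$.

## 4. Reconstruction in General Orthonormal Systems by QOMP Method

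We first verify the assumptions of Theorem 3.1 for random samples.

**Lemma 4.1.** *There is an absolute constant $C$ with the following property. Let $\Theta<\infty$, let $\mathbf c$ be a fixed $s$-sparse vector, and let $\eta\in(0,1)$. If (1.3) holds, then the matrix $\Phi$ in (1.2) satisfies (3.2) and (3.3) with probability at least $1-2\eta/3$.*

*Proof.* Fix a set $T$ of $3s$ indices, and regard $\mathbb K^T$ as a real space of dimension at most $6s$. Let $W_i$ be the matrix of the real quadratic form

$$\mathbf z\mapsto\Big|\sum_{j\in T}z_j\phi_j(x_i)\Big|^2 .$$

These matrices satisfy the hypotheses of Lemma 2.2 with $h=\sqrt{2\Theta}$. Apply that lemma with $\xi=\frac\eta3\binom n{3s}^{-1}$ and take a union bound over $T$. Since $\log\binom n{3s}\le3s\log(en/s)$, with probability at least $1-\eta/3$ every $3s$-sparse unit vector satisfies

$$\|\Phi\mathbf z\|_2^2\ge1-C_1\sqrt{\frac{2\Theta\,\big(6s+6s\log(en/s)+2\log(6/\eta)\big)}m}.$$

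The right side is at least $1-\delta$ if $C$ is large enough. This gives (3.2).

For a fixed $s$-sparse unit vector $\mathbf y$, the number $\|\Phi\mathbf y\|_2^2$ is an average of $m$ independent variables with mean $1$ and variance at most $\Theta$. By Chebyshev's inequality it exceeds $1+\delta$ with probability at most $\Theta/(\delta^2m)$. The family $\mathcal Y(\mathbf c)$ is not random and has at most $5s$ members. Hence (3.3) fails with probability at most $5s\Theta/(\delta^2m)$, which is at most $\eta/3$ when $C\ge15/\delta^2$. □

The following is our main theorem.

**Theorem 4.1.** *Let $\phi_1,\dots,\phi_n$ be any orthonormal system in $L^2(\nu)$ with $n\ge3s$ and $\Theta<\infty$. Fix $g\in L^2(\nu)$ and $\eta\in(0,1)$, and draw*

$$m\ge C\,\Theta\,s\left(\log\frac{en}s+\frac1\eta\right)$$

*points independently from $\nu$. Then with probability at least $1-\eta$, the following holds for every $\varepsilon\ge0$ and every noise vector with $\frac1m\sum_i|v_i|^2\le\varepsilon^2$. The output of $s$ iterations of QOMP satisfies*

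$$\|g-\tilde g\|_{L^2(\nu)}\le\frac{14}{\sqrt\eta}\,\sigma_s(g)+7\varepsilon .$$

*In particular, if $g$ is $s$-sparse and the samples are noiseless, then $\tilde g=g$.*

*Proof.* Let $g_s=\sum_jc_j\phi_j$ be a best $s$-term approximation of $g$, obtained by keeping $s$ largest coefficients of $g$. Then $\mathbf b=\Phi\mathbf c+\mathbf e$, where

$$e_i=\frac{(g-g_s)(x_i)+v_i}{\sqrt m}.$$

By Markov's inequality, with probability at least $1-\eta/3$,

$$\frac1m\sum_{i=1}^m|(g-g_s)(x_i)|^2\le\frac3\eta\,\sigma_s(g)^2 .$$

Intersect this event with the event of Lemma 4.1 for $\mathbf c$. Neither event depends on the noise. On their intersection, Theorem 3.1 and orthonormality give

$$\|g-\tilde g\|_{L^2(\nu)}\le\sigma_s(g)+\|\mathbf c-\tilde{\mathbf c}\|_2\le\sigma_s(g)+7\Big(\sqrt{3/\eta}\,\sigma_s(g)+\varepsilon\Big).$$

Since $1+7\sqrt3<14$, the theorem follows. □

**Remark 4.1.** If $g$ is $s$-sparse, the conclusion reads $\|\mathbf c-\tilde{\mathbf c}\|_2\le7\varepsilon$. Hence every index with $|c_j|>7\varepsilon$ is selected. If all nonzero coefficients exceed $14\varepsilon$ in modulus, the support of $\mathbf c$ is exactly $\{j:|\tilde c_j|>7\varepsilon\}$.

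Lemma 2.1 and Theorem 4.1 give the following result for multivariate polynomials.

**Corollary 4.1.** *For the tensor product system (2.2) in any dimension $d$, with $n=\binom{d+L}L\ge3s$, the conclusion of Theorem 4.1 holds for each fixed $g$ when*

$$m\ge C(8M^2)^{2L}\,s\left(\log\frac{en}s+\frac1\eta\right).$$

For fixed $\nu_0$, $L$ and $\eta$, the sample size is thus $O(s\log(en/s))$. This covers Legendre polynomials sampled uniformly without preconditioning, Chebyshev polynomials, and the unbounded Hermite and Laguerre polynomials.

For the bounded systems considered in [1], Theorem 3.1 also gives a statement that holds for all sparse functions at once.

**Theorem 4.2.** *Suppose that $n\ge3s$, that $\|\phi_j\|_\infty\le K$ for all $j$, and that*

$$m\ge CK^2s\left(\log^2(2K^2s)\log(en)+\log(2/\eta)\right).$$

*Then with probability at least $1-\eta$, for every $s$-sparse $g$ and every noise vector with $\frac1m\sum_i|v_i|^2\le\varepsilon^2$, the output of $s$ iterations of QOMP satisfies $\|g-\tilde g\|_{L^2(\nu)}\le7\varepsilon$.*

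*Proof.* By Lemma 2.3, $\delta_{3s}\le1/5000$ with probability at least $1-\eta$. On this event (3.2) holds, and (3.3) holds for every $s$-sparse $\mathbf c$, since all test vectors are $s$-sparse. Now apply Theorem 3.1. □

## 5. Optimality of the Sample Size

### 5.1. A lower bound for all stable methods

A reconstruction method is a measurable map from the sample points, the observed values and a noise level $\varepsilon$ to a function $\tilde g\in L^2(\nu)$. We call it *$B$-stable* if it has the following property for every $s$-sparse $g$ and every $\varepsilon>0$. With probability at least $3/4$ over the sample points,

$$\|g-\tilde g\|_{L^2(\nu)}\le B\varepsilon\quad\text{for all noise vectors with }\frac1m\sum_i|v_i|^2\le\varepsilon^2 .$$

By Theorem 4.1, QOMP is $7$-stable with $O(\Theta s\log(en/s))$ samples. A standard application of Fano's inequality shows that this order cannot be improved.

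**Theorem 5.1.** *Let $n\ge1024s$ and $B\ge1$.*

*(a) For every orthonormal system, a $B$-stable method requires*

$$m\ge\frac{s\log(n/4s)}{256B^2}.$$

*(b) For every $\Theta_0\ge3$ there is an orthonormal system with $\Theta\le\Theta_0$ for which a $B$-stable method requires*

$$m\ge\frac{\Theta_0\,s\log(n/4s)}{768B^2}.$$

*Proof.* Suppose that all the $\phi_j$ vanish outside a set $\Omega_0$ with $\nu(\Omega_0)=1/R$. We show that

$$m\ge\frac{R\,s\log(n/4s)}{256B^2}. \tag{5.1}$$

By [13, Lemma 10.12], there are $J\ge(n/4s)^{s/2}$ subsets $\Delta_1,\dots,\Delta_J$ of $\{1,\dots,n\}$, each of size $s$, whose pairwise intersections have fewer than $s/2$ elements. The functions $g_l=s^{-1/2}\sum_{j\in\Delta_l}\phi_j$ satisfy

$$1<\|g_l-g_{l'}\|_{L^2(\nu)}^2\le2\qquad(l\ne l').$$

Choose $l$ uniformly at random and put $\varepsilon=1/(2B)$. Observe $g_l$ with the noise

$$v_i=\frac\varepsilon2\sqrt R\;\mathbf 1_{\Omega_0}(x_i)\,\zeta_i,$$

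where the $\zeta_i$ are independent standard Gaussian variables in $\mathbb K$, with $\mathbb E|\zeta_i|^2=1$. By Markov's inequality, $\frac1m\sum_i|v_i|^2\le\varepsilon^2$ with probability at least $3/4$. A $B$-stable method therefore has error at most $1/2$, and so determines $l$, with probability at least $1/2$.

The Kullback–Leibler divergence between the laws of the data under $l$ and $l'$ is at most

$$\frac{m\,\|g_l-g_{l'}\|_{L^2(\nu)}^2}{R\varepsilon^2/4}\le\frac{32B^2m}R .$$

Fano's inequality [15] states that if all pairwise divergences are at most $\kappa$, then any estimator of $l$ is correct with probability at most $(\kappa+\log2)/\log J$. Hence

$$\frac{32B^2m}R\ge\frac12\log J-\log2\ge\frac14\log J,$$

where we used $J\ge16$. This proves (5.1).

Taking $\Omega_0=\Omega$ gives (a). For (b), put $R=\Theta_0/3$ and $\phi_j=\sqrt R\,\chi\,\xi_j$. Here $\chi$ is a Bernoulli variable with mean $1/R$, and $\xi_1,\dots,\xi_n$ are real standard Gaussian variables, all independent. This system is orthonormal, vanishes outside $\{\chi=1\}$, and has $\Theta\le3R=\Theta_0$. □

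For fixed $\eta\le1/4$ and $n\ge1024s$, part (b) shows that Theorem 4.1 has the optimal joint dependence on $\Theta$, $s$ and $n$. In the same range, part (a) shows that Corollary 4.1 has the optimal order in $s$ and $n$ for each fixed $\nu_0$ and $L$.

### 5.2. An example without incoherence or restricted isometry

**Example 5.1.** Put $H=n^{1/5}$. Let $\phi_1,\dots,\phi_n$ be independent symmetric real variables with

$$|\phi_j|=\begin{cases}H/\omega&\text{with probability }H^{-4},\\1/\omega&\text{otherwise,}\end{cases}\qquad\omega^2=1+H^{-2}-H^{-4}.$$

This system is orthonormal and $\mathbb E\phi_j^4\le2$. Expanding the fourth power of a linear combination gives $\Theta\le3$. Fix $\eta$, let $s\le n^{1/6}$, and let $m$ be the least integer satisfying (1.3). Then Theorem 4.1 applies, and $m\le H$ for large $n$.

Call a column exceptional if its first entry takes the large modulus and all its other entries take the small one. The columns are independent, and each is exceptional with probability at least $H^{-4}(1-H^{-3})$. Since $nH^{-4}=H\to\infty$, there are two exceptional columns $i\ne j$ with probability tending to one. They satisfy

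$$\frac{|\langle\Phi_i,\Phi_j\rangle|}{\|\Phi_i\|_2\|\Phi_j\|_2}\ge\frac{H^2-m}{H^2+m}\ge\frac{H-1}{H+1}.$$

Thus the mutual coherence of $\Phi$ tends to one in probability, and no rescaling of the columns keeps $\delta_2$ below a constant less than one. Results that assume small coherence or the RIP do not apply to this matrix. Nevertheless, QOMP reconstructs each fixed $s$-sparse function in $s$ iterations with probability at least $1-\eta$.

**Remark 5.1.** Theorem 4.1 concerns a function fixed before the points are drawn, and we do not claim that its dependence on $\eta$ is optimal. For bounded systems, $\Theta$ can be of order $s$, as (2.1) allows. This happens for trigonometric polynomials with consecutive frequencies. In that case the nearly linear bound comes from Theorem 4.2, whose logarithmic factors are those of Lemma 2.3.
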